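# A short proof of the $OPT+1$ bound for cutting stock under the modified integer round-up property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansen and Solis-Oba showed that, assuming the modified integer round-up property, $n$ objects of $d$ different lengths can be packed into at most $OPT+1$ bins in time $d^{O(d)}\log^7 n$. We give a short proof with an algorithm that needs $d^{O(d)}\log^3 n$ arithmetic operations. The proof includes the solution of the linear program, for which Helly's theorem takes the place of the ellipsoid method. The round-up property is now known to fail in general. We assume it only for instances that have the given lengths and at most $d^2$ objects of each length.

## 1 Introduction

An instance of the *cutting stock problem* consists of rational lengths $s_1,\dots,s_d\in(0,1]$ and positive integers $n_1,\dots,n_d$. There are $n_j$ objects of length $s_j$, and $n=n_1+\dots+n_d$ objects in all. They must be distributed over bins of capacity 1, and $OPT$ is the least number of bins that suffices. This is bin packing with multiplicities written in binary, so we want running times polynomial in $\log n$. The bounds considered here do not depend on the encoding of the lengths. Accordingly, time means the number of arithmetic operations, including comparisons and rounding.

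Gilmore and Gomory [7] introduced a linear programming relaxation of the problem in 1961. An instance has the *modified integer round-up property* (MIRUP) if its optimum exceeds the rounded-up value of this relaxation by at most 1. Scheithauer and Terno [22] conjectured in 1995 that every instance has it. This is true for $d\le 6$ [19], and a proof for $d=7$ by Sebő and Shmonin is reported in [13]. The general conjecture was disproved in 2026 [20]; see also Ripatti [21]. We therefore state the hypothesis for specific instances, and we make no use of the disproof.

Without any hypothesis, Jansen and Solis-Oba [12] obtained $OPT+1$ bins in time doubly exponential in $d$. Goemans and Rothvoss [8] solved the problem exactly in polynomial time for each fixed $d$. Exact fixed-parameter algorithms, again doubly exponential in $d$, are due to Koana and Kumabe [15] and to Jansen, Ohnesorge and Schumacher [11]. Jansen, Ohnesorge and Pirotton [10] showed that some packing into $OPT+1$ bins uses only $O(d)$ different patterns.

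Under MIRUP, Jansen and Solis-Oba [13] reached $OPT+1$ bins in time $d^{O(d)}\log^7 n$. Their proof rounds down a basic solution of the relaxation, packs the large leftover objects by dynamic programming, and adds the small ones greedily. The hardest step, finding the basic solution within the time bound, is imported from [12]. The standard route to such a solution is the ellipsoid method, with its control of numerical precision [9].

In this note we prove their theorem, with the bound $d^{O(d)}\log^3 n$, without using any result of [12] or [13]. The main observation is that the running time leaves room for a very crude cutting-plane method. Each cut only has to remove about a $d^{-d}$ fraction of the volume, and Helly's theorem supplies such a cut in a few lines. The cuts are integer constraints of the dual program itself, so no precision analysis is needed. For the leftover objects we keep the outline of [13] but cap every multiplicity at $d^2$. This replaces the length threshold, the counts of large objects and the bin-by-bin tables with one shortest path and one inequality.

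The ingredients are classical. Generating patterns by solving knapsack problems is the idea of [7], and cutting through a central point goes back to Levin [17] and Newman [18]. Our central point is that of Minkowski and Radon, and its derivation from Helly's theorem is well known (see [3]). Belloni and Freund [1] study its computation by linear programming and its relation to volume. Den Hertog, Pauphilet and Soali [4] use such centers in cutting-plane methods. The greedy insertion argument is that of Fernandez de la Vega and Lueker [5].

## 2 The Algorithm

We assume $d\ge2$, since one length is trivial. Write $s=(s_1,\dots,s_d)$ and $b=(n_1,\dots,n_d)$. A vector $v\in\mathbb Z_{\ge0}^d$ stands for the instance with $v_j$ objects of length $s_j$, and $OPT(v)$ is its optimum, so $OPT=OPT(b)$. A *configuration* is a vector $c\in\mathbb Z_{\ge0}^d$ with $s\cdot c\le1$. For a set $W$ of configurations, linear programming duality gives

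$$
LP_W(v):=\min\Big\{\sum_{c\in W}x_c:\ \sum_{c\in W}x_c\,c\ge v,\ x\ge0\Big\}
=\max\{v\cdot y:\ y\ge0,\ c\cdot y\le1\text{ for all }c\in W\}. \tag{1}
$$

Both sides are $\infty$ if the first program is infeasible. When $W$ contains all configurations we write $LP(v)$. The instance $v$ has MIRUP if $OPT(v)\le\lceil LP(v)\rceil+1$.

We use three general-purpose algorithms, all deterministic.

* **(A)** A linear program with at most $d$ variables and $p$ constraints can be solved in time $d^{O(d)}p$. If its feasible region is a nonempty polytope, an optimal vertex is returned [2].
* **(B)** Given linear inequalities in $d$ variables of total encoding length $L$, one can find an integer solution, or decide that there is none, in time $d^{O(d)}L$ [14].
* **(C)** The inequality $s\cdot c\le1$ can be replaced by one with integer coefficients of $d^{O(1)}\log n$ bits that has the same integer solutions $0\le c\le b$ [6, Theorem 3.3]. This takes at most $d+1$ lattice basis reductions on numbers rounded to $d^{O(1)}\log n$ bits, hence time $d^{O(1)}\log n$ [16].

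We apply (B) only to the contents of a single bin. The sole purpose of (C) is to make the cost of (B) independent of the encoding of the lengths.

### 2.1 Computing a Fractional Packing

Let $K=\{z\in\mathbb R^d: f_1(z)\ge0,\dots,f_p(z)\ge0\}$ be a nonempty polytope, where the $f_i$ are affine functions. Put $u_i=\max_K f_i$. We call $y$ a *center* of $K$ if

$$
f_i(y)\ge \frac{u_i}{d+1}\qquad\text{for } i=1,\dots,p. \tag{2}
$$

Every center lies in $K$, because $u_i\ge0$.

**Lemma 2.1** *A center exists. If $H$ is a closed halfspace with a center on its boundary, then $\operatorname{vol}(K\cap H)\le\operatorname{vol}(K)/(1+d^{-d})$.*

**Proof:** Take any $d+1$ of the functions $f_i$, and a maximizer in $K$ for each. Since all $f_i$ are nonnegative on $K$, the average of these maximizers satisfies the corresponding $d+1$ inequalities of (2). By Helly's theorem, some point satisfies all of (2).

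Let $y$ be a center on the boundary of $H$, and put $\varphi(z)=y-(z-y)/d$. For $z\in K$ we have
$$f_i(\varphi(z))=\frac{(d+1)f_i(y)-f_i(z)}{d}\ge0 .$$
So $\varphi$ maps $K\cap H$ into the part of $K$ on the other side of the boundary of $H$. It multiplies volumes by $d^{-d}$, and the claim follows. $\square$

The algorithm maintains a set $W$ of configurations $c\le b$ and an integer $k\le OPT$. They define the polytope

$$
K=\{z\ge0:\ b\cdot z\ge k,\ \ c\cdot z\le1\text{ for all }c\in W\}.
$$

Initially $W$ consists of the $d$ unit vectors and $k=0$, so $K=[0,1]^d$. While $LP_W(b)>k$, we perform the following *round*.

> Compute a center $y$ of $K$. If some configuration $c\le b$ has $c\cdot y\ge1$, add it to $W$. Otherwise set $k=\lceil b\cdot y\rceil$.

In the second case, summing $c\cdot y<1$ over the bins of an optimal packing gives $b\cdot y\le OPT$. Hence $k\le OPT$ remains true. Also $k$ does not decrease, because $y\in K$.

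**Lemma 2.2** *In time $d^{O(d)}\log^3 n$ one can find at most $d$ configurations $c$, with weights $x_c\ge0$, such that $\sum x_c\,c\ge b$ and $\sum x_c\le OPT$.*

**Proof:** After a round, the new polytope lies in the old one. It also lies in the halfspace $c\cdot z\le c\cdot y$ in the first case, and in $b\cdot z\ge b\cdot y$ in the second. By Lemma 2.1, every round divides the volume by at least $1+d^{-d}$.

At the start of a round $K$ is full-dimensional. Indeed, the feasible region of the maximum in (1) contains $[0,1/n]^d$ and has a point with $b\cdot y>k$. The constraints of $K$ are integral, and their normal vectors have length at most $n$. By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have a common denominator at most $n^d$. So $d+1$ affinely independent vertices span a simplex of volume at least $1/(d!\,n^{d(d+1)})$. The initial volume is 1, and therefore the number of rounds is at most
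$$1+d^d\log_2\big(d!\,n^{d(d+1)}\big)=d^{O(d)}\log n .$$

In particular, $K$ always has $p\le d^{O(d)}\log n$ constraints. A round calls (A) $p+2$ times: once for $LP_W(b)$, once for each $u_i$, and once for a vertex $y$ of the system (2). Each $u_i$ is attained at a vertex of $K$, so the $u_i$ and $y$ have $d^{O(1)}\log n$ bits. With (C) applied once in advance, (B) performs the search for $c$ in time $d^{O(d)}\log n$. All rounds together take time $d^{O(d)}\log^3 n$.

At the end $LP_W(b)\le k\le OPT$. Go through $W$ once, deleting each configuration whose removal preserves $LP_W(b)\le k$. This takes $|W|$ calls to (A) and leaves a minimal such set. The minimum in (1) has a basic optimal solution, with at most $d$ nonzero variables, so minimality forces $|W|\le d$. One more call to (A) gives $x$. $\square$

### 2.2 Packing the Leftover Objects

For an instance $r$, define its *core* $r'$ by $r'_j=\min\{r_j,d^2\}$. Consider the directed graph on $\{0,\dots,d^2\}^d$ with an arc from $v$ to $w$ whenever $w-v$ is a configuration. A shortest path from $0$ to $r'$ is an optimal packing of the core, and breadth-first search finds it in time $d^{O(d)}$.

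We then add the other objects of $r$, one length at a time. Each bin receives as many as fit, and a new bin is opened only when the next object fits nowhere.

**Lemma 2.3** *Let $m\le d$ be an integer with $s\cdot r\le m$. The above procedure packs $r$ into at most $\max\{OPT(r'),\,m+1\}$ bins in time $d^{O(d)}$.*

**Proof:** Suppose an added object of length $s_j$ opens a bin when at least $m+1$ bins are already open. This object is outside the core, so $d^2s_j<r_js_j\le d$, and hence $ms_j<1$. Each open bin is filled beyond $1-s_j$. Therefore
$$s\cdot r>(m+1)(1-s_j)+s_j=m+1-ms_j>m,$$
a contradiction. Since $OPT(r')\le d^3$, there are $O(d^3)$ bins, and the additions take $O(1)$ operations for each bin and each length. $\square$

### 2.3 The Complete Algorithm

**Algorithm** CUTANDPACK$(s,b)$

1. Compute configurations $c$ and weights $x_c$ as in Lemma 2.2.
2. Open $\lfloor x_c\rfloor$ bins with configuration $c$, for each $c$, leaving surplus places empty. The unpacked objects form the instance $r=\max\{0,\ b-\sum\lfloor x_c\rfloor c\}$, where the maximum is taken coordinatewise.
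3. Pack $r$ into further bins as in Section 2.2.

**Theorem 2.1** *Algorithm* CUTANDPACK *packs $n$ objects of $d$ lengths $s_1,\dots,s_d$ in time $d^{O(d)}\log^3 n$. It uses at most $OPT+1$ bins if MIRUP holds for all instances $v\in\{0,\dots,d^2\}^d$ with these lengths.*

**Proof:** Let $g_c=x_c-\lfloor x_c\rfloor$ and $m=\lceil\sum g_c\rceil$. There are at most $d$ terms, so $m\le d$. From $r'\le r\le\sum g_c\,c$ we get $s\cdot r\le m$ and $LP(r')\le m$. Lemmas 2.2 and 2.3 now give the running time.

MIRUP for the core gives $OPT(r')\le m+1$, so by Lemma 2.3 step 3 uses at most $m+1$ bins. The total number of bins is at most
$$\sum\lfloor x_c\rfloor+m+1=\Big\lceil\sum x_c\Big\rceil+1\le OPT+1. \qquad\square$$

The hypothesis is a special case of the one in [13], so this proves Theorem 2.1 of that paper. With no hypothesis at all, the same computation bounds the number of bins by $OPT+\max\{1,\ OPT(r')-\lceil LP(r')\rceil\}$.
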